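\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathbb N}
\newcommand{\Mt}{\widetilde M}
\newcommand{\Xt}{\widetilde X}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The least variance of Monte Carlo weights\\ given by Dirichlet forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

A local Dirichlet form attaches to a simulated variable an integration by parts weight, whose variance governs the computation of the density. We minimise this variance over the form and over the simulation, the law being fixed. The law has a smooth positive density with finite Fisher information on a connected manifold $M$ of dimension $d\ge2$, either compact or the positivity set of a continuous density on $\RR^d$. The simulations are smooth, nondegenerate and free of boundary terms, and start from the Wiener space or from a manifold with amenable fundamental group. The infimum is the least Fisher information of a lift of the law to the universal cover of $M$. When finite, it is approached with $d$ Gaussian variables. It equals the Fisher information of the law if and only if $\pi_1(M)$ is amenable. For the uniform law it is $(d-1)^2$ on a compact hyperbolic manifold, and $2\pi|\chi(M)|/{\rm area}(M)$ on a closed surface with $\chi(M)<0$.

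\medskip
\noindent{\bf R\'esum\'e}

On minimise la variance du poids d'int\'egration par parties en faisant varier la forme de Dirichlet et la simulation, \`a loi fix\'ee. La densit\'e est lisse, strictement positive et d'information de Fisher finie sur une vari\'et\'e connexe $M$ de dimension $d\ge 2$, compacte ou \'egale \`a l'ouvert de positivit\'e d'une densit\'e continue sur $\RR^d$. Pour les simulations lisses, non d\'eg\'en\'er\'ees et sans terme de bord, issues de l'espace de Wiener ou d'une vari\'et\'e \`a groupe fondamental moyennable, la borne inf\'erieure est la plus petite information de Fisher d'un rel\`evement de la loi au rev\^etement universel. Elle co\"{\i}ncide avec l'information de la loi si et seulement si $\pi_1(M)$ est moyennable.

\section{Introduction}

Let $X$ be a random vector of $\RR^d$ with density $f$, on a probability space carrying a local Dirichlet form with square field operator $\Gamma$ and generator $A$ (cf \cite{BH}). If $X$ is smooth and the matrix $\Gamma[X_i,X_j]$ has a smooth inverse $(\gamma_{ij})$, then $\EE[\partial_i\varphi(X)]=\EE[\varphi(X)H_i]$ with
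\begin{equation}\label{weight}
H_i=-\sum_j\big(\Gamma[X_j,\gamma_{ij}]+2\gamma_{ij}A[X_j]\big).
\end{equation}
Bouleau \cite{B} showed that such a weight can often be simulated along with $X$, and that for $d=1$ it gives the unbiased formula $f(x)=-\frac12\EE[{\rm sign}(x-X)H]$. The variance of formulae of this type is governed by $\EE|H|^2$ (see Section 5). Since $\EE[H|X]=-\nabla\log f(X)$, we have (cf \cite{FLLL})
$$\EE|H|^2\ \ge\ I(f):=\int\frac{|\nabla f|^2}{f}.$$

The variance optimisation proposed in \cite{B} and \cite{KP} localises the formula and leaves $H$ unchanged. But the Dirichlet form is also at our disposal, and so is the way $X$ is produced from the random numbers. We determine exactly what these two choices can achieve. The answer is not always $I(f)$, and the topology of the set $\{f>0\}$ decides when it is.

\medskip
{\it The law.} Throughout, $M$ is a connected Riemannian manifold without boundary, of dimension $d\ge2$, and $f$ is a smooth positive probability density on $M$ with $I(f)<\infty$. (On an interval of the line there is nothing to optimise: inverting the distribution function gives $H=-f'/f$.) A {\it cut-off sequence} is a sequence of smooth compactly supported functions $0\le\eta_k\le1$ tending pointwise to 1. We assume that $M$ has a cut-off sequence with
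\begin{equation}\label{cutM}
\int_M|\nabla\eta_k|^2f\to0 .
\end{equation}
This is clear if $M$ is compact. It also holds in the {\it Euclidean case}, where $f$ is continuous on $\RR^d$ and $M=\{f>0\}$. Indeed, take a smooth function of $f/t$ which vanishes for $f\le t$ and equals 1 for $f\ge2t$, and cut it off at radius $1/t$. The integral in (\ref{cutM}) is then at most $C\int_{\{0<f\le2t\}}|\nabla f|^2/f+Ct^2$.

\medskip
{\it Simulations.} A {\it source} is a manifold $\Omega$, with at most countably many components of possibly different dimensions, and a probability $\PP$ with smooth positive density. We write $\delta$ for minus the divergence with respect to $\PP$. Let $X:\Omega\to M$ be smooth with law $f$. A {\it dual field} is a smooth family of linear maps $u:T_XM\to T\Omega$ with $dX\circ u={\rm Id}$. Its {\it weight} is the vector $H\in T_XM$ such that, for every vector field $V$ on $M$,
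$$\delta\big(uV(X)\big)=\langle V(X),H\rangle-\dv V(X).$$
Let $\nabla^u\Phi\in T_XM$ represent $d\Phi\circ u$, and put $\Gamma_u[\Phi]=|\nabla^u\Phi|^2$. For $\Phi\in C_c^\infty(\Omega)$,
\begin{equation}\label{ibp}
\EE[\Phi\,\dv V(X)]=\EE\langle V(X),\Phi H-\nabla^u\Phi\rangle .
\end{equation}
We call $(\Omega,\PP,X,u)$ a {\it simulation} of $f$ if $\Omega$ has a cut-off sequence with
\begin{equation}\label{cutO}
\EE\,\Gamma_u[\eta_k]\to0 .
\end{equation}
This rules out boundary terms. On a Gaussian space $\RR^n$ it holds as soon as $\EE|u|^2<\infty$.

Varying $u$ amounts to varying the Dirichlet form. In the Euclidean case, if $\Gamma$ comes from a Riemannian metric on $\Omega$, the field $ue_i=\sum_j\gamma_{ij}\nabla X_j$ has the weight (\ref{weight}). Conversely, the weight of any dual field $u$ is given by (\ref{weight}) for the square field operator $\Gamma_u$. Note also that a submersion into $\RR^d$ with law $f$ takes all its values in $M$, since its density is bounded below near each of them.

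A countable group is {\it amenable} if it has finite subsets $Q$ making $|Qs\triangle Q|/|Q|$ arbitrarily small for any finitely many given elements $s$. Finite groups, abelian groups and quotients of amenable groups are amenable. A group containing a free group of rank 2 is not. We call a simulation {\it amenable} if $X$ maps the fundamental group of each component of $\Omega$ onto an amenable subgroup of $\pi_1(M)$. This holds whatever $X$ is when the components are products of lines, intervals, circles, spheres and compact Lie groups. Here is how the three spaces of \cite{B} fit in.

\medskip
\noindent Example 1. Wiener space.

Let $\Omega=\RR^\NN$ with the Gaussian measure, the derivative $D$, the divergence $\delta$ and the space $\DD^\infty$ (cf \cite{N}). Let $M$ be a compact submanifold of $\RR^N$, or be as in the Euclidean case with $N=d$, and let $\Pi_x$ be the orthogonal projection on $T_xM$. A {\it Wiener simulation} consists of $X\in(\DD^\infty)^N$ with law $f$ and fields $u_1,\dots,u_N\in\DD^\infty(\ell^2)$ with $DX\,u_a=\Pi_Xe_a$. Its weight is $H=\Pi_X(\delta u_1,\dots,\delta u_N)$. The Ornstein--Uhlenbeck form provides such fields for every nondegenerate $X$, for instance the value at time $T$ of a smooth elliptic diffusion on a compact manifold. In the Euclidean case their existence forces $X$ to be nondegenerate, so that $f$ is a Schwartz function. The connectedness of $\{f>0\}$ is then automatic (cf \cite{CN}).

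\medskip
\noindent Example 2. Poisson space.

A Poisson process on $\RR^m$ with smooth positive finite intensity, conditioned to have at least $n_0$ points, is drawn from the source $\bigsqcup_{n\ge n_0}(\RR^m)^n$. Every simulation on this source is amenable.

\medskip
\noindent Example 3. Monte Carlo space.

Let $X=F(U,W)$ be smooth in finitely many uniform variables $U$, and irregular in independent variables $W$. If $W$ is discrete, the source is a disjoint union of open cubes and every simulation is amenable. A general $W$ is treated at the end of Section 2.

\medskip
Let $\varpi:\Mt\to M$ be the universal cover and $G=\pi_1(M)$ its group. Functions on $M$ are identified with their lifts, and $\varpi_*\varphi(x)$ is the sum of $\varphi$ over $\varpi^{-1}(x)$. Put
$$J(f)=\inf\Big\{4\int_{\Mt}|\nabla\psi|^2\ :\ \psi\in H^1(\Mt),\ \varpi_*\psi^2=f\ \mbox{ a.e.}\Big\}\in[0,\infty].$$
This is the least Fisher information of a law on $\Mt$ which projects onto $f$. We show in Section 2 that $\EE|H|^2\ge J(f)$ for all amenable simulations and all Wiener simulations. We show in Section 3 that a finite $J(f)$ is approached with $d$ Gaussian variables, and in Section 4 that $J(f)=I(f)$ exactly when $G$ is amenable.

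The closest earlier result is the variational formula of Artstein, Ball, Barthe and Naor \cite{ABBN}. It shows that optimising the dual field of a linear $X$ gives the Fisher information; there the fibres of $X$ are connected. The role of homotopy classes along the fibres is familiar from loop spaces (cf \cite{G}). Our arguments on amenability adapt those of Brooks \cite{Br} for the bottom of the spectrum. Equivariant maps from $\Mt$ to a Hilbert sphere, which appear in (\ref{excess}) below, were used by Besson, Courtois and Gallot \cite{BCG}, and their least energy on surfaces occurs in the work of Song \cite{S}. The new point is that this geometric quantity is the exact optimum of the simulation problem.

\section{Bounding the variance from below}

Above an evenly covered ball, a function $\varphi$ on $\Mt$ is a function on the ball with values in $\RR^G$, and $\varpi_*\varphi^2$ is the square of its norm in $\ell^2(G)$. If $\varpi_*\psi^2=f$, then $w=\psi/\sqrt f$ has norm 1 and is orthogonal to its derivatives. Hence $\varpi_*|\nabla\psi|^2=|\nabla\sqrt f|^2+f\,\varpi_*|\nabla w|^2$, and
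\begin{equation}\label{excess}
J(f)=I(f)+4\inf\Big\{\int_{\Mt}|\nabla w|^2f\ :\ w\in H^1_{\rm loc}(\Mt),\ \varpi_*w^2=1\Big\}.
\end{equation}

The idea of the lower bound is that a weight cannot tell $X$ from a lift of $X$ to $\Mt$.

\stmt{Lemma 2.1}{Let $Y$ be a random point of $\Mt$ such that $\varpi(Y)$ has density $f$, and let $K$ be a square integrable random tangent vector at $Y$. If $\EE[\dv V(Y)]=\EE\langle V(Y),K\rangle$ for every smooth compactly supported field $V$ on $\Mt$, then $J(f)\le\EE|K|^2$.}

\pf Null sets project to null sets, so $Y$ has a density $g$, and $\varpi_*g=f$. The hypothesis says that $\nabla g=-gk$ in the sense of distributions, with $k(Y)=\EE[K|Y]$. For $t>0$ we get $|\nabla\sqrt{g+t}|\le\frac12\sqrt g\,|k|$. Letting $t\downarrow0$ gives $\sqrt g\in H^1(\Mt)$ and $4\int|\nabla\sqrt g|^2\le\int g|k|^2\le\EE|K|^2$.\eop

\stmt{Lemma 2.2}{Let $\Omega_0$ be a component of the source of a simulation, and $\widehat\Omega\to\Omega_0$ a Galois covering with amenable group $\Lambda$. Lift $u$ and the density of $\PP$ to $\widehat\Omega$. For $\zeta\in C_c^\infty(\Omega_0)$ and $\varepsilon>0$ there is $\widehat\zeta\in C_c^\infty(\widehat\Omega)$ such that the sum of $\widehat\zeta^{\,2}$ over the sheets is $\zeta^2$, and $\int\Gamma_u[\widehat\zeta\,]\,d\widehat\PP\le\EE\,\Gamma_u[\zeta]+\varepsilon$.}

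\pf Choose $\sigma\in C_c^\infty(\widehat\Omega)$ whose sum over the sheets is 1 on a neighbourhood of ${\rm supp}\,\zeta$. Choose a relatively compact open set $O\subset\widehat\Omega$ whose projection contains ${\rm supp}\,\zeta$ and lies in this neighbourhood. The set $S$ of those $s\in\Lambda$ for which $\sigma(s\,\cdot)$ is not identically zero on $O$ is finite. For a finite $Q\subset\Lambda$ put
$$\tau=|Q|^{-1/2}\sum_{g\in Q}\sigma(g^{-1}\cdot),\qquad v_s=|Q|^{-1/2}1_{Qs}\in\ell^2(\Lambda).$$
For $z\in O$,
$$\big(\tau(hz)\big)_{h\in\Lambda}=\sum_{s\in S}\sigma(sz)v_s=v_1+\sum_{s\in S}\sigma(sz)(v_s-v_1).$$
By amenability we can choose $Q$ so that this map is as close as we like, in $C^1(O)$, to the constant unit vector $v_1$. Let $\|\tau\|$ be its norm and $\widehat\zeta=\zeta\tau/\|\tau\|$. The sum of $\Gamma_u[\widehat\zeta\,]$ over the sheets is $\Gamma_u[\zeta]+\zeta^2\big\|\nabla^u(\tau/\|\tau\|)\big\|^2$, and the last term is uniformly small.\eop

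\stmt{Theorem 2.3}{a) Every amenable simulation of $f$ satisfies $\EE|H|^2\ge J(f)$.

b) So does every Wiener simulation of $f$.}

\pf a) We may assume $H\in L^2$. By (\ref{cutO}) there is a cut-off sequence with $\sum_k\EE\,\Gamma_u[\eta_k]\le\varepsilon$. Put
$$\zeta_k=\sin(\pi\eta_k/2)\prod_{j<k}\cos(\pi\eta_j/2).$$
These functions have compact support and $\sum_k\zeta_k^2=1$. Spherical coordinates are 1-Lipschitz, so $\sum_k\EE\,\Gamma_u[\zeta_k]\le\pi^2\varepsilon/4$. After splitting the $\zeta_k$, we may assume that each is supported in one component $\Omega_k$.

Let $\widehat\Omega_k$ be the covering of $\Omega_k$ associated with the kernel of $X_*:\pi_1(\Omega_k)\to G$. Its group is amenable, and $X$ lifts to a smooth map $\Xt:\widehat\Omega_k\to\Mt$. Take $\widehat\zeta_k$ from Lemma 2.2, with error $2^{-k}\varepsilon$. The definition of the weight is local. So (\ref{ibp}) holds on $\widehat\Omega_k$ for fields $V$ on $\Mt$, and with $\Phi=\widehat\zeta_k^{\,2}$ it reads
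$$\int\dv V(\Xt)\,\widehat\zeta_k^{\,2}\,d\widehat\PP=\int\langle V(\Xt),K\rangle\,\widehat\zeta_k^{\,2}\,d\widehat\PP,\qquad K=H-2\,\frac{\nabla^u\widehat\zeta_k}{\widehat\zeta_k}.$$
The measures $\widehat\zeta_k^{\,2}\,\widehat\PP$ form a probability on the disjoint union of the $\widehat\Omega_k$, under which $\varpi(\Xt)$ has density $f$. Lemma 2.1 and Minkowski's inequality give
$$J(f)^{1/2}\le\|H\|_{L^2}+2\big(\pi^2\varepsilon/4+\varepsilon\big)^{1/2}.$$

b) We construct the lift along a Gaussian rotation. Let $\omega'$ be an independent copy of $\omega$, and $\omega^\theta=\omega'\cos\theta+\omega\sin\theta$ for $0\le\theta\le\pi/2$. Fix $n$ and write $\omega=(\xi,\bar\omega)$ with $\xi\in\RR^n$. For each $\theta$, the variables $\omega^\theta$ and $\partial_\theta\omega^\theta$ are independent with law $\PP$. For a smooth cylindrical $\Phi$, the first derivatives of $\Phi(\omega^\theta)$ in $(\theta,\xi)$ are therefore bounded in $L^p$ by $C\|D\Phi\|_{L^p}$. Morrey's inequality gives, for $p>n+1$,
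\begin{equation}\label{morrey}
\EE\sup_{\theta,\ |\xi|\le R}|\Phi(\omega^\theta)|^p\le C_{n,p,R}\,\|\Phi\|_{\DD^{1,p}}^p ,
\end{equation}
the expectation being over $(\omega',\bar\omega)$. Choose smooth cylindrical $X_k$ with $\sum_k\|X_k-X\|_{\DD^{1,p}}<\infty$ for all $p$, and take the version $X=\lim X_k$. By (\ref{morrey}), for almost every $(\omega',\bar\omega)$ the map $Z(\theta,\xi)=X(\omega^\theta)$ is continuous.

All the values of $Z$ lie in $M$. If $M$ is compact, this follows from continuity. In the Euclidean case, (\ref{morrey}) extends by approximation to $\Phi_t=\log(t+f(X))$, $0<t<1$. These variables are bounded in $\DD^{1,p}$, for two reasons. First, $\nabla\log f(X)=-\EE[H|X]$ is in every $L^p$. Second, so is $\log f(X)$, because $f$ is bounded and $\PP(f(X)\le s)\le\sqrt s\int\sqrt f$. Letting $t\downarrow0$ shows that $f(Z)$ does not vanish.

Fix a Borel section $\sigma$ of $\varpi$. Let $\Xt(\omega',\omega)$ be the end point of the lift of the path $\theta\mapsto X(\omega^\theta)$ which starts at $\sigma(X(\omega'))$. This definition does not involve $n$, and the starting point does not depend on $\xi$. By the homotopy lifting property, for every $n$ and almost every $(\omega',\bar\omega)$, the map $\xi\mapsto\Xt$ is a continuous lift of the smooth map $\xi\mapsto X(\xi,\bar\omega)$. It is therefore smooth.

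Let $V$ be a smooth compactly supported field on $\Mt$, with components $V_a$ in $\RR^N$. Let $u_a^n$ be the projection of $u_a$ on the first $n$ coordinates. Gaussian integration by parts in $\xi$ gives
$$\sum_a\EE\big[dV_a(\Xt)(DX\,u_a^n)\big]=\sum_a\EE\big[V_a(\Xt)\,\delta u_a^n\big].$$
As $n\to\infty$, $DX\,u_a^n\to\Pi_Xe_a$ and $\delta u_a^n\to\delta u_a$ in $L^2$. Since $\sum_adV_a(\Pi e_a)=\dv V$, we obtain $\EE[\dv V(\Xt)]=\EE\langle V(\Xt),H\rangle$, and Lemma 2.1 concludes.\eop

The bound also holds in Example 3 with an arbitrary $W$. Suppose that $X$ is $M$-valued, that $X$ and $u$ are jointly measurable and smooth in $U$, that $H\in L^2$, and that (\ref{cutO}) holds conditionally on $W$. Lift $X$ on each cube, starting from its centre by means of $\sigma$. Then (\ref{ibp}) and the cut-offs give the hypothesis of Lemma 2.1 conditionally on $W$, and it remains to integrate.

\section{Reaching the bound}

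If $\Mt$ is diffeomorphic to $\RR^d$, one can hope to transport the Gaussian law onto an almost optimal lift of $f$. In general no such map exists. We cut the lift into pieces of simple topology at almost no cost, and then place all the pieces in a single immersed copy of $\RR^d$.

A {\it handlebody} is a compact domain of $\Mt$ diffeomorphic to a closed ball with finitely many 1-handles attached. For $d=2$ we allow no handles. Let $\mathcal C$ be the set of smooth functions on $\Mt$ with support in the interior of some handlebody.

\stmt{Lemma 3.1}{Every compactly supported $\varphi\in H^1(\Mt)$ is the limit in $H^1$ of functions of $\mathcal C$ supported in a fixed compact set.}

\pf We use that a compact set contained in countably many submanifolds of codimension at least 2 has zero $H^1$-capacity. For $d=2$ this suffices: $\Mt$ is a plane or a sphere, and in the second case we remove a point.

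Let $d\ge3$, and let $L$ be a compact connected smooth domain containing ${\rm supp}\,\varphi$ in its interior ($L=\Mt$ if $\Mt$ is compact). Take a Morse function $h$ on $L$, constant and maximal on $\partial L$, whose value at each critical point is its index. Then $N_0=\{h\le3/2\}$ is a handlebody. Let $Z$ be the set of points which the flow of $-\nabla h$ never brings into $\{h<3/2\}$. It is compact. It is the union of the stable manifolds of the critical points of index at least 2, which have codimension at least 2. So $\varphi$ is a limit of smooth functions with compact support in ${\rm int}\,L\setminus Z$.

The flow brings such a support into ${\rm int}\,N_0$ in finite time. Extend $-\nabla h$ to a compactly supported field on $\Mt$. The image of $N_0$ under the backward flow is then a handlebody containing this support in its interior.\eop

\stmt{Lemma 3.2}{Let $\psi\in H^1(\Mt)$ satisfy $\varpi_*\psi^2=f$, and let $\varepsilon>0$. There are $\psi_1,\psi_2,\ldots\in\mathcal C$ such that
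$$\sum_k\varpi_*\psi_k^2=f\ \mbox{ a.e.},\qquad\|\psi_1-\psi\|_{H^1}+\sum_{k\ge2}\|\psi_k\|_{H^1}\le\varepsilon.$$
If $M$ is compact, finitely many $\psi_k$ suffice.}

\pf Put $w=\psi/\sqrt f$ and $\|\varphi\|_f^2=\int(\varphi^2+|\nabla\varphi|^2)f$. The proof of (\ref{excess}) shows that $\|w\|_f<\infty$. By (\ref{cutM}), $\eta_kw\to w$ in this norm. Split $\eta_kw$ by a finite partition of unity subordinate to evenly covered balls, and keep finitely many sheets. This shows that $w$ is a limit of compactly supported functions of $H^1(\Mt)$. By Lemma 3.1 it is a limit of functions $\varphi_n\in\mathcal C$.

We now restore the constraint. Let $b:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. For $0<t<1$ consider the map
$$\mathcal N_t(v)=\frac{\big(v,\ t+b(\|v\|^2)\big)}{\big(\|v\|^2+(t+b(\|v\|^2))^2\big)^{1/2}}$$
from $\ell^2(G)$ to the unit sphere of $\ell^2(G)\oplus\RR$. It commutes with permutations of $G$. The denominator is at least $\frac12$, so its differential is bounded and continuous. By dominated convergence, $\mathcal N_t(\varphi_n)\to\mathcal N_t(w)=(w,t)/\sqrt{1+t^2}$ for $\|\cdot\|_f$.

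Letting $t\to0$ along a diagonal, we obtain $w_n\in\mathcal C$ and smooth functions $0<\kappa_n\le1$ on $M$, equal to 1 outside a compact set, with
$$\varpi_*w_n^2+\kappa_n^2=1,\qquad\|w_n-w\|_f\to0,\qquad\int_M(\kappa_n^2+|\nabla\kappa_n|^2)f\to0 .$$
The functions $\varpi_*(w_n-w)^2$ and $\kappa_n^2$ are bounded and tend to 0 in measure, while $|\nabla\sqrt f|^2$ and $\varpi_*|\nabla\psi|^2$ are integrable. It follows that
$$\sqrt f\,w_n\to\psi\quad\mbox{and}\quad\kappa_n\psi\to0\quad\mbox{in }H^1(\Mt).$$

Put $a_0=1$, $a_k=a_{k-1}\kappa_{n_k}$ and $\psi_k=a_{k-1}\sqrt f\,w_{n_k}$. Multiplication by $a_{k-1}$ is continuous on $H^1(\Mt)$. So we can choose the $n_k$ successively in such a way that $\|\psi_k-a_{k-1}\psi\|_{H^1}$ and $\|a_k\psi\|_{H^1}$ are at most $2^{-k-2}\varepsilon$. This gives the stated inequality. Moreover $\sum_{j\le k}\varpi_*\psi_j^2=f(1-a_k^2)$, and $\int fa_k^2=\|a_k\psi\|_{L^2}^2\to0$.

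If $M$ is compact, fix a finite smooth partition $\sum\theta_j^2=1$ subordinate to small evenly covered balls. For $n$ large, take $\psi_1=\sqrt f\,w_n$ and the functions $\sqrt f\,\kappa_n\theta_j$, each placed on one sheet.\eop

The next lemma rests on the relative $h$-principle for open manifolds, due to Gromov (cf \cite[\S7.2]{EM}), in the following form. Let $B\subset\RR^d$ be a locally finite disjoint union of compact smooth domains, with connected unbounded complement. Let $\iota_0$ be a local diffeomorphism from a neighbourhood of $B$ into $\Mt$. Suppose that $d\iota_0$ agrees near $B$ with a continuous bundle map $T\RR^d\to T\Mt$ which is bijective on fibres. Then some local diffeomorphism $\RR^d\to\Mt$ agrees with $\iota_0$ near $B$.

\stmt{Lemma 3.3}{Let $N_1,N_2,\ldots$ be handlebodies of $\Mt$. There are embeddings $j_k:N_k\to\RR^d$, with disjoint and locally finite images, and a local diffeomorphism $\iota:\RR^d\to\Mt$ such that each $\iota\circ j_k$ is the inclusion.}

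\pf Orient $\Mt$, which is simply connected. An orientable handlebody is diffeomorphic to a standard one in $\RR^d$, whose complement is connected. This gives orientation preserving embeddings $j_k$ into disjoint balls which tend to infinity. Extend them slightly beyond $N_k$, and let $\iota_0=j_k^{-1}$ near $j_k(N_k)$.

Applying $d\iota_0$ to the canonical basis gives a map into the bundle $\mathcal F$ of positive frames of $\Mt$. We must extend this map continuously to $\RR^d$. The space $\mathcal F$ is connected and each $N_k$ retracts by deformation onto a wedge of circles, one for each handle. By the homotopy extension property, it is enough that the map be null-homotopic on each circle. For $d=2$ there are no circles.

For $d\ge3$, the exact sequence
$$\mathbb Z/2=\pi_1(GL_d^+)\to\pi_1(\mathcal F)\to\pi_1(\Mt)=1$$
shows that $\pi_1(\mathcal F)$ has at most two elements and is generated by a full rotation of the frame. Suppose that the class of a circle is not trivial. Compose $j_k$ with the diffeomorphism of $N_k$ which acts on the corresponding handle $[0,1]\times D^{d-1}$ by $(t,y)\mapsto(t,R(t)y)$. Here $R(t)\in SO(d-1)$ makes one full turn in a plane and is the identity near $t=0$ and $t=1$. This changes the class of that circle by the generator, and leaves the other circles and the image of $j_k$ unchanged. We can thus make all the classes trivial, and the $h$-principle gives $\iota$.\eop

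\stmt{Theorem 3.4}{a) The infimum of $\EE|H|^2$ over the amenable simulations of $f$ is $J(f)$. If $J(f)<\infty$, it is approached by simulations in which $X$ is a local diffeomorphism of $\RR^d$, equipped with the standard Gaussian law, into $M$.

b) If $M$ is compact, then $J(f)<\infty$ and these $X$ can be chosen nondegenerate in $\DD^\infty$. Hence $J(f)$ is also the infimum of the variance of the Ornstein--Uhlenbeck weight over the nondegenerate Wiener functionals with law $f$.}

For a local diffeomorphism the only dual field is $(dX)^{-1}$. So once the simulation is well chosen, nothing more is gained by changing the Dirichlet form.

\medskip
\pf a) By Theorem 2.3 only the upper bound is needed, and we may assume $J(f)<\infty$. Fix $0<\varepsilon<\frac12$ and choose $\psi$ with $\varpi_*\psi^2=f$ and $2\|\nabla\psi\|_{L^2}\le J(f)^{1/2}+\varepsilon$. Take the $\psi_k$ of Lemma 3.2, and apply Lemma 3.3 to handlebodies containing their supports. Put $F=\varpi\circ\iota$, and give $\RR^d$ the metric pulled back by $F$, with volume $\vol_F$. Through the $j_k$ we regard the $\psi_k$ as functions on $\RR^d$. Their supports are disjoint and locally finite, their norms are unchanged, and $\sum_kF_*\psi_k^2=f$ a.e.

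We must make the density positive. Choose functions $\beta_j\in C_c^\infty(\RR^d)$ with locally finite supports and no common zero. Each $F_*\beta_j^2$ belongs to $C_c^\infty(M)$. After multiplying the $\beta_j$ by small constants, the series $q=\sum_jF_*\beta_j^2/f$ converges locally in $C^\infty$, and
\begin{equation}\label{small}
q+|\nabla q|\le\varepsilon,\qquad\sum_j\|\beta_j\|_{H^1}^2\le\varepsilon^2 .
\end{equation}
Let $\Psi$ be the $\ell^2$-valued map whose components are the functions $\sqrt{1-q\circ F}\,\psi_k$ and $\beta_j$, and let $\rho=\|\Psi\|^2$. Then $\rho$ is smooth and positive, and $F_*\rho=(1-q)f+qf=f$. Also
$$\|\nabla\sqrt\rho\,\|_{L^2}\le\|\nabla\Psi\|_{L^2}\le\Big(\sum_k\|\nabla\psi_k\|_{L^2}^2\Big)^{1/2}+2\varepsilon\le\|\nabla\psi\|_{L^2}+3\varepsilon .$$

On the source $(\RR^d,\rho\vol_F)$, the map $F$ has law $f$ and the dual field $(dF)^{-1}$ has weight $H=-dF(\nabla\log\rho)$. Therefore $\|H\|_{L^2}=2\|\nabla\sqrt\rho\,\|_{L^2}\le J(f)^{1/2}+7\varepsilon$.

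To check (\ref{cutO}), let $\Psi_n$ consist of the first $n$ components of $\Psi$, in any fixed enumeration, and put $\eta_n=\|\Psi_n\|^2/\|\Psi\|^2$. This is a cut-off sequence, equal to 1 on any given compact set for $n$ large. Since $\sqrt\rho\,|\nabla\eta_n|\le4\|\nabla\Psi\|$, dominated convergence gives $\int|\nabla\eta_n|^2\rho\to0$.

Finally, two smooth positive probability densities on a connected noncompact oriented manifold are exchanged by a diffeomorphism (Greene and Shiohama \cite{GS}). Let $T$ send the Gaussian law to $\rho\vol_F$. Then $X=F\circ T$ is the required simulation, since the weight and condition (\ref{cutO}) are invariant under a measure preserving diffeomorphism of the source.

b) Placing the functions $\sqrt f\,\theta_j$ of Lemma 3.2 on single sheets, and taking the square root of the sum of their squares, shows that $J(f)<\infty$. There are now finitely many $\psi_k$, all supported in an open Euclidean ball $B_r$. We work on $B_r$ instead of $\RR^d$ and choose the $\beta_j$ differently.

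Let $\Theta(z)=rz/\sqrt{1+|z|^2}$, a diffeomorphism of $\RR^d$ onto $B_r$. Let $\rho_0$ be the density, with respect to $\vol_F$, of the image of the Gaussian law under $\Theta$. Extended by zero, $\sqrt{\rho_0}$ is smooth across $\partial B_r$. Take $\beta_1=\vartheta(|\Theta^{-1}|-R)\sqrt{\rho_0}$, where $\vartheta$ is smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Then $\beta_1\to0$ in $C^\infty$ as $R\to\infty$. Take $\beta_2\in C_c^\infty(B_r)$ positive on $\{|\Theta^{-1}|\le R+1\}$. For $R$ large and $\beta_2$ small, (\ref{small}) holds.

The resulting $\rho$ satisfies the same estimate as before. It is positive on $B_r$ and equals $\rho_0$ outside a compact subset. By Moser's argument \cite{Mo}, there is a diffeomorphism $T$ of $\RR^d$, equal to the identity outside a compact set, such that $\Theta\circ T$ sends the Gaussian law to $\rho\vol_F$. The map $F$ is a local diffeomorphism near the closed ball. So $X=F\circ\Theta\circ T$ has bounded derivatives of all orders, and $(dX)^{-1}$ and its derivatives have polynomial growth. Thus $X$ is a nondegenerate element of $\DD^\infty$ and (\ref{cutO}) holds. Theorem 2.3 b) gives the last assertion.\eop

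\section{Computing the optimum}

\stmt{Theorem 4.1}{We have $J(f)=I(f)$ if and only if $\pi_1(M)$ is amenable. Thus there are amenable simulations of $f$ whose weights are arbitrarily close in $L^2$ to $-\nabla\log f(X)$ exactly in this case.}

\pf If $G$ is amenable, then $\Omega=M$, $X={\rm Id}$ is an amenable simulation by (\ref{cutM}), with weight $-\nabla\log f$. Theorem 2.3 gives $J(f)\le I(f)$, and (\ref{excess}) gives the reverse inequality.

Conversely, let $J(f)=I(f)$. By (\ref{excess}) there are $w_n$ with $\varpi_*w_n^2=1$ and $\int|\nabla w_n|^2f\to0$. Let $B\subset\Mt$ be a small ball on which $\varpi$ is injective, and let $v_n(h)$ be the mean of $w_n$ over $hB$, for $h\in G$. Fix $g\in G$ and a connected, relatively compact smooth domain $O$ containing $B\cup gB$. The Poincar\'e inequality of $O$, transported by the isometry $h$, gives
$$\int_{hB}|w_n-v_n(h)|^2+|v_n(h)-v_n(hg)|^2\le C\int_{hO}|\nabla w_n|^2 ,$$
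with $C$ independent of $h$ and $n$. The sets $hO$ have bounded overlap and $f$ is bounded below on their union. So the sum over $h$ of the right-hand sides tends to 0. Since $\sum_h\int_{hB}w_n^2=\vol(B)$, we get $\|v_n\|_{\ell^2}\to1$ and $\|v_n-v_n(\cdot\,g)\|_{\ell^2}\to0$ for every $g$. The functions $v_n^2$ are then almost invariant in $\ell^1(G)$, with mass tending to 1. This is Reiter's characterisation of amenability.

The last sentence follows from Theorem 3.4 and the identity $\EE|H+\nabla\log f(X)|^2=\EE|H|^2-I(f)$.\eop

Whether the Fisher bound can be approached therefore depends only on the set $\{f>0\}$, not on the values of $f$. Here are three Euclidean examples.

\begin{itemize}
\item In the plane, let $f$ be proportional to $e^{-|x|^2}\prod_{j\le k}|x-a_j|^2$, with distinct points $a_j$. The group $G$ is free of rank $k$. The bound can be approached for $k\le1$, and not for $k\ge2$.
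\item For $n$ particles in the plane, let $f$ be proportional to $e^{-\sum|z_i|^2}\prod_{i<j}|z_i-z_j|^2$. Then $G$ is the pure braid group, which is abelian for $n\le2$ and contains a free group of rank 2 for $n\ge3$. The bound can be approached only for $n\le2$.
\item In $\RR^3$, let $f$ vanish exactly on a smooth knot. The bound can be approached if and only if the knot is trivial. Indeed the trivial knot has group $\mathbb Z$, while the group of any other knot contains the nonabelian free group of a Seifert surface of minimal genus.
\end{itemize}

In negative curvature the gap can be evaluated.

\stmt{Proposition 4.2}{a) If $M$ is compact with constant curvature $-1$, then
$$(d-1)^2\vol(M)\min f\le J(f)-I(f)\le(d-1)^2 .$$
For the uniform law, the least variance is $(d-1)^2$, although $I(f)=0$.

b) If $M$ is a closed surface with any metric and Euler characteristic $\chi(M)<0$, then
$$2\pi|\chi(M)|\min f\le J(f)-I(f)\le2\pi|\chi(M)|\max f .$$
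For the uniform law, the least variance is $2\pi|\chi(M)|/{\rm area}(M)$.}

\pf a) The bottom of the spectrum of the hyperbolic space $\Mt$ is $\lambda=(d-1)^2/4$, and it is approached by smooth compactly supported radial functions. If $\varpi_*w^2=1$, then $\int|\nabla w|^2\ge\lambda\int w^2=\lambda\vol(M)$. With (\ref{excess}) this gives the lower bound.

For the upper bound, take such a radial function $k$ with $\int k^2=1$ and $\int|\nabla k|^2\le\lambda+\varepsilon$. Let $\Delta$ be a fundamental domain, and put $w(x)^2=\int_\Delta k({\rm dist}(x,y))^2\,dy$. Summing over $G$ replaces $\Delta$ by $\Mt$. Hence $\varpi_*w^2=1$ and, by the Cauchy--Schwarz inequality, $\varpi_*|\nabla w|^2\le\lambda+\varepsilon$. Insert this in (\ref{excess}).

b) In dimension 2 the measure $|\nabla w|^2\,d\vol$ is conformally invariant, and the constraint $\varpi_*w^2=1$ does not involve the metric. So the infimum in (\ref{excess}) can be computed with the hyperbolic metric of the conformal class, keeping the same function $f$. This metric has area $2\pi|\chi(M)|$, and the two estimates above apply with $\lambda=\frac14$.\eop

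The proof of the upper bound in b) also applies to the plane minus $k\ge2$ points, whose hyperbolic area is $2\pi(k-1)$. In the first example above, we thus have $0<J(f)-I(f)\le2\pi(k-1)\max f$.

Part a) has a consequence for Example 1. Let $X$ be Brownian motion at time $T$ on a compact hyperbolic manifold. As $T\to\infty$ its density tends smoothly to a constant, so $I(f)\to0$. Nevertheless every choice of dual fields in $\DD^\infty$ has $\EE|H|^2\ge(d-1)^2-o(1)$.

\section{Consequences for direct formulae}

We return to the Euclidean case. Let $\varrho$ and $k$ be distinct smooth radial probability densities with compact support. One thinks of $\varrho$ as a narrow mollifier and of $k$ as a localising function. The radial solution $K$ of $\dv K=\varrho-k$ is smooth with compact support. For a simulation with $H\in L^2$, (\ref{ibp}) and (\ref{cutO}) show that
$$Z(x)=k(x-X)-\langle K(x-X),H\rangle$$
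has expectation $(\varrho*f)(x)$. The same holds for a Wiener simulation. This is a regularised and localised form of the Malliavin--Thalmaier formula (cf \cite{KY}), the analogue in $\RR^d$ of the direct formula of \cite{B}.

\stmt{Proposition 5.1}{The infimum of $\int{\rm var}\,Z(x)\,dx$, over the amenable simulations and the Wiener simulations of $f$ with $H\in L^2$, is
$$\|k\|_{L^2}^2+\frac1d\,\|K\|_{L^2}^2\,J(f)-\|\varrho*f\|_{L^2}^2 .$$
It equals the integrated variance obtained with the exact score $-\nabla\log f(X)$ in place of $H$ if and only if $\pi_1(\{f>0\})$ is amenable.}

\pf By symmetry, $\int kK=0$ and $\int K_iK_j=\delta_{ij}\|K\|_{L^2}^2/d$. Hence $\int Z(x)^2dx=\|k\|_{L^2}^2+\|K\|_{L^2}^2|H|^2/d$. Take expectations and apply Theorems 2.3, 3.4 and 4.1.\eop

Thus the localisation of \cite{B} and \cite{KP} and the choice of the simulation act on separate factors of the integrated variance, and no choice of localising function removes the gap $J(f)-I(f)$.

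We end with the limits of these results. The assumption on the source cannot be dropped, since $\Omega=M$, $X={\rm Id}$ always has the exact score as its weight. Samplers which cut holes in the space of the differentiated variables, by rejection or through singularities of $X$, may therefore escape the bound. The simulations of Theorem 3.4 are built from $f$: they show that the bound is exact, but they are not an algorithm for an unknown density. Finally, when $M$ is not compact we have not shown that they can be chosen in $\DD^\infty$.

\end{document}
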